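# Connected Switching Sets under Ordered Payoffs: Exact Conditions on the Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal switching among finitely many regimes driven by an uncontrolled diffusion, when the payoff gap between a higher and a lower regime is nondecreasing in the price. Ludkovski's thesis on tolling agreements obtained connected switching sets for additive costs and asked for tractable extensions. We determine exactly which cost matrices guarantee this structure for all such payoffs.

For a one-dimensional time-homogeneous model with exponential maturity, the answer is a four-point inequality on the costs. It holds for a common fixed charge plus proportional costs. It implies that, after the first switch, each regime is operated in a single price band. For fixed plus proportional costs the band structure extends to a continuum of output levels.

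With a fixed maturity, additivity is necessary, already for an Ornstein–Uhlenbeck price and time-independent payoffs. It is also necessary with exponential maturity and two Ornstein–Uhlenbeck factors, if the switching sets are to be order-convex.

## 1 Introduction

This paper is concerned with the shape of optimal dispatch policies for an asset with several operating regimes. An operator would like to be told that the plant should move from regime $i$ to regime $j$ when the price lies between two thresholds. Smooth pasting computations start from the same guess. Ludkovski [10, Theorem 5] justified it for additive switching costs and ordered payoffs, and listed the extension of this result as an open problem [10, Section 5.7].

Additivity is restrictive. It fails as soon as there are three regimes and every intervention carries a fixed charge. The proof fails with it, because differences of value functions are then no longer monotone in the price.

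We solve the problem for conditions on the costs. The answer is expressed by one family of inequalities:

$$C_{ik}+C_{kl}\le C_{ij}+C_{jl}\qquad\text{whenever $k$ lies strictly between $j$ and $l$.}\tag{1.1}$$

In words, a two-step move from $i$ to $l$ does not become more expensive when its stopover is brought closer to $l$. Imposing (1.1) for all $i$ is the same as additivity. Imposing it only for $i\ne j$ is much weaker, and we call this the *stopover condition*. The necessary and sufficient conditions are as follows.

| | One factor | Two factors |
|---|---|---|
| Exponential maturity | stopover condition | additivity |
| Fixed maturity | additivity | additivity |

The upper left entry (Theorem 1) holds separately for each nondegenerate, non-exploding diffusion and each maturity rate. For the other entries (Theorem 2), sufficiency holds for order-preserving dynamics, and necessity holds for each Ornstein–Uhlenbeck process. With two factors, intervals are replaced by order-convex sets. No concavity of the payoffs is used.

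The key observation is that monotonicity of the value differences is needed only between points where a switch lands. The stopover condition turns any failure of this restricted monotonicity into a strictly larger failure. We show that this cannot go on forever.

The paper is organized as follows. Section 2 formulates the problem and reviews earlier work. Section 3 treats one factor with exponential maturity, and Section 4 treats the remaining cases. Section 5 passes to a continuum of output levels and concludes.

## 2 Problem Setup

### 2.1 Operating Strategies

The regimes are $0,\dots,M-1$. The costs are constants with
$$C_{ii}=0,\qquad C_{ij}>0\ \ (i\ne j),\qquad C_{il}\le C_{ij}+C_{jl},$$
and we put $\bar C=\max C_{ij}$. A strategy is an adapted, right-continuous, regime-valued process $u$ with finitely many jumps on bounded intervals. Its initial regime is $u_{0-}$.

The price $X$ is a diffusion that does not depend on $u$. Regime $i$ pays at the continuous rate $\psi_i(X_t)$. The payoffs are *ordered* if $\psi_k-\psi_j$ is nondecreasing in each coordinate whenever $j<k$. The basic example is $\psi_i(x)=q_ix-r_i$ with increasing outputs $q_i$.

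### 2.2 Control Problem

For a fixed maturity $T$, the value function is
$$J_i(t,x)=\sup_{u_{t-}=i}\mathbb E^{t,x}\Big[\int_t^T\psi_{u_s}(X_s)\,ds-\sum_{t\le s<T}C_{u_{s-}u_s}\Big].$$
For an independent exponential maturity with rate $\lambda>0$, or equivalently a discounted infinite horizon, it is
$$V_i(x)=\sup_{u_{0-}=i}\mathbb E^{x}\Big[\int_0^\infty e^{-\lambda s}\psi_{u_s}(X_s)\,ds-\sum_{s\ge0}e^{-\lambda s}C_{u_{s-}u_s}\Big].$$
For any two regimes we write
$$D_{jk}=V_k-V_j,\qquad g_{jk}=\psi_k-\psi_j .$$
An immediate switch is always possible, so $D_{jk}\le C_{jk}$.

**Definition 1.** For $i\ne j$, the move $i\to j$ is *tight* at $x$ if $D_{ij}(x)=C_{ij}$. Regime $j$ *waits* at $x$ if no move out of $j$ is tight there. The *switching set* is
$$S_{ij}=\{x:\ i\to j\text{ is tight at }x\text{ and $j$ waits at }x\}.$$
We call $j$ a *target* at $x$ if $x\in S_{ij}$ for some $i$. The sets $S_{ij}(t)$ are defined in the same way from $J(t,\cdot)$.

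When all triangle inequalities are strict, tightness of $i\to j$ already forces $j$ to wait. The next fact is standard; compare [12].

**Lemma 1.** *If $i$ does not wait at $x$, then $x\in S_{ij}$ for some $j$.*

*Proof.* Among the tight moves $i\to j$, choose one with the largest $C_{ij}$. If $j\to l$ were tight, then $D_{il}=C_{ij}+C_{jl}\ge C_{il}$. Hence $l\ne i$, and $i\to l$ would be tight with a larger cost. □

### 2.3 Conditions on the Costs

**Definition 2.** The costs are *additive* if $C_{jl}=C_{jk}+C_{kl}$ whenever $k$ lies between $j$ and $l$. They satisfy the *stopover condition* (S) if (1.1) holds for all $i\ne j$.

**Proposition 1.**

(a) *Let $C_{ij}=K+P_{ij}$ for $i\ne j$, where $K\ge0$ and $P\ge 0$ is additive. Then* (S) *holds.*

(b) *Let $M\ge4$, and let $C$ be symmetric and satisfy* (S). *Then there are $K\ge0$ and $a_0\le\dots\le a_{M-1}$ such that $C_{ij}=K+|a_i-a_j|$ for every pair $i\ne j$, except possibly $\{0,M-1\}$.*

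*Proof.* (a) We have $P_{ik}+P_{kl}\le P_{ij}+P_{jk}+P_{kl}=P_{ij}+P_{jl}$. For $i\neq j$, the right side of (1.1) contains two fixed charges and the left side at most two.

(b) Let $i<j<k<l$. Apply (1.1) to the moves from $i$ to $l$ and from $l$ to $i$. By symmetry we obtain $C_{ik}-C_{ij}=C_{jl}-C_{kl}$. Hence, for $1\le n\le M-3$, the number
$$\delta_n=C_{i,n+1}-C_{in}=C_{nl}-C_{n+1,l}$$
does not depend on $i<n$ or on $l>n+1$.

Set $a_1=0$, $a_{n+1}=a_n+\delta_n$ and $K=C_{12}-\delta_1$. Choose $a_0$ and $a_{M-1}$ so that $C_{ij}-(a_j-a_i)$ equals $K$ for the pairs $(0,1)$ and $(M-2,M-1)$. For $i<j$, this quantity does not change when one index moves by one step among the interior regimes. So it equals $K$ for all pairs except possibly $(0,M-1)$.

Finally, $K=C_{01}+C_{12}-C_{02}\ge0$. Taking $i=l$ in (1.1) gives $C_{kl}\le C_{jl}$, so the $a_n$ are nondecreasing. □

**Example.** Let $M\ge 4$, and charge $K^++p|i-j|$ for upward moves and $K^-+p|i-j|$ for downward moves. For $j<k<l$, inequality (1.1) with $i\neq j$ can fail only when $j<i<k$. There it reads $K^+\le K^-+2p(i-j)$. By symmetry, (S) holds exactly when $|K^+-K^-|\le2p$.

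### 2.4 Relation to Existing Literature

Two-regime problems in one dimension were analyzed by Brekke and Øksendal [2], Ly Vath and Pham [11], and Bayraktar and Egami [1]. The closest work on several regimes is by Pham, Ly Vath and Zhou [13]. They give qualitative descriptions of the switching regions of a one-dimensional diffusion and work out a three-regime case. Suzuki [14] studies the structure created by simultaneous switches. We know of no earlier necessary and sufficient condition on the costs.

Additive costs underlie both [10, Theorem 5] and the link with singular control found by Guo and Tomecek [8]. Their sufficiency is an instance of the lattice arguments of Topkis [15], and we include it only for completeness. Dekel, Quah and Sinander [5] obtain monotone responses to a parameter shock under weak assumptions on adjustment costs.

Décamps, Mariotti and Villeneuve [4] showed that a *waiting* region can be disconnected, because one hesitates between two attractive targets. This is why our band description starts at the first switch. Our proof borrows the general idea of a two-point maximum principle, familiar from Korevaar [9].

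## 3 Exponential Maturity

### 3.1 Setup and Assumptions

**Assumption 1.** *The price solves $dX=\mu(X)\,dt+\sigma(X)\,dW$ on an open interval $E=(e_-,e_+)$, which it never leaves. The coefficients are locally Lipschitz and $\sigma>0$. The payoffs are continuous and ordered. Moreover $R|\psi_i|<\infty$, where $Rf(x)=\mathbb E^x\int_0^\infty e^{-\lambda t}f(X_t)\,dt$.*

We use the standard reduction to optimal stopping ([10, Section 3.3]; see [1, 7] for the infinite horizon). It says that $V_i-R\psi_i$ is the value of the perpetual stopping problem with reward $\max_{j\ne i}(V_j-C_{ij})-R\psi_i$. By [3], a finite value function of this kind is continuous and $\lambda$-excessive. It is also $\lambda$-harmonic on every open interval where it exceeds the reward.

Consequently, let $U$ be an open interval with compact closure in $E$, and let $\tau$ be its exit time. If $k$ waits throughout $U$, then for every $j$ and every $x\in U$,
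$$D_{jk}(x)\le\mathbb E^x\Big[\int_0^\tau e^{-\lambda t}g_{jk}(X_t)\,dt+e^{-\lambda\tau}D_{jk}(X_\tau)\Big].\tag{3.1}$$

**Theorem 1.** *Fix $X$ and $\lambda$ as in Assumption 1. Suppose that* (S) *holds. Then, for all payoffs satisfying Assumption 1:*

(i) *Every $S_{ij}$ is an interval, possibly empty.*

(ii) *If $j$ is a target somewhere, then all points where it is a target lie in one component $(\alpha_j,\beta_j)$ of its waiting set. Moreover $S_{jk}\subset[\beta_j,e_+)$ for $k>j$, and $S_{jk}\subset(e_-,\alpha_j]$ for $k<j$.*

(iii) *If the $g_{jk}$ with $j<k$ are strictly increasing, then $x\le y$ whenever $x\in S_{ij}$, $y\in S_{ik}$ and $j<k$.*

*Conversely, if* (S) *fails, there are bounded continuous ordered payoffs for which some $S_{ij}$ is not an interval.*

The usual optimal strategy switches to a target on leaving the waiting set. By (ii), after its first switch it uses at most two thresholds per regime. It moves down at $\alpha_j$ and up at $\beta_j$.

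### 3.2 Regularity of the Value Functions

**Lemma 2.** *If $k$ waits at $z\in E$ and $D_{jk}$ has a local maximum at $z$, then $\lambda D_{jk}(z)\le g_{jk}(z)$. In particular,*
$$g_{ij}\ge\lambda C_{ij}>0\quad\text{on }S_{ij}.\tag{3.2}$$

*Proof.* Apply (3.1) on a small interval $U\ni z$, and put $p=\mathbb E^ze^{-\lambda\tau}<1$. This gives
$$D_{jk}(z)\le\frac{1-p}{\lambda}\sup_Ug_{jk}+p\,D_{jk}(z).$$
Rearrange and shrink $U$. For (3.2), note that $D_{ij}$ attains its global maximum $C_{ij}$ on $S_{ij}$. □

We need extrema to be attained, so we pass to the compact interval $\bar E=[e_-,e_+]$. The monotone functions $g_{jk}$ extend to it with values in $[-\infty,\infty]$.

**Lemma 3.** *Every $D_{jk}$ extends continuously to $\bar E$. With Definition 1 applied to these extensions, Lemmas 1 and 2 hold on $\bar E$.*

*Proof.* We treat $e_+$. Each $g_{jk}$ has constant sign near $e_+$, so we can list the regimes with $\psi_{n_1}\ge\dots\ge\psi_{n_M}$ there. By (3.2), a regime can then switch only to one that is earlier in the list. In particular $n_1$ waits.

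Put $w_s=V_{n_s}-V_{n_1}$, and suppose that $w_1,\dots,w_{s-1}$ have limits at $e_+$. Then so does $o=\max_{r<s}(w_r-C_{n_sn_r})$. We have $w_s\ge o$, and $n_s$ waits wherever $w_s>o$.

Suppose that $\underline w=\liminf w_s<\limsup w_s=\overline w$. Then there are local maxima of $w_s$ tending to $e_+$ with values tending to $\overline w$, and likewise local minima with values tending to $\underline w$. Since $\overline w>\lim o$, regime $n_s$ eventually waits at the maxima. Regime $n_1$ waits at the minima. Lemma 2 gives
$$\lambda\overline w\le g_{n_1n_s}(e_+)\le\lambda\underline w,$$
a contradiction. So all the limits exist, by induction.

The proof of Lemma 1 is unchanged. For Lemma 2 at $e_+$, we may assume $g_{jk}(e_+)<\infty$. Take $z\in E$ such that $k$ waits and $D_{jk}\le D_{jk}(e_+)$ on $[z,e_+]$. Apply (3.1) on $(z,z')$ and let $z'\uparrow e_+$. Since $D_{jk}$ is bounded and $X$ does not reach $e_+$,
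$$D_{jk}(x)\le\frac{1-p_x}{\lambda}\sup_{[z,e_+)}g_{jk}+p_xD_{jk}(e_+),\qquad x>z.$$
Here $p_x=\mathbb E^xe^{-\lambda\tau_z}<1$, where $\tau_z$ is the hitting time of $z$, and $p_x$ is nonincreasing in $x$. Let $x\uparrow e_+$, rearrange, and then let $z\uparrow e_+$. □

### 3.3 Comparing Two Targets

The stopover condition enters only through the next lemma.

**Lemma 4.** *Assume* (S), *and let $j<k$ and $D=D_{jk}$.*

(a) *If $j$ is a target at $y$, $D(y')<D(y)$ and $y'\in S_{jl}$, then $l<k$.*

(b) *If $k$ is a target at $x$, $D(x')>D(x)$ and $x'\in S_{kl}$, then $l>j$.*

*Proof.* (a) Let $y\in S_{ij}$. Then
$$D(y)=D_{ik}(y)-C_{ij}\le C_{ik}-C_{ij},\qquad D(y')=C_{jl}-D_{kl}(y')\ge C_{jl}-C_{kl}.$$
Thus $C_{ij}+C_{jl}<C_{ik}+C_{kl}$. For $l=k$ this contradicts the triangle inequality, and for $l>k$ it contradicts (S). Part (b) is the same computation with $j$ and $k$ exchanged. □

A *configuration* is a quadruple $(x,k;y,j)$ such that $x<y$ in $\bar E$, $j<k$, regime $k$ is a target at $x$, and regime $j$ is a target at $y$. Its *drop* is $D_{jk}(x)-D_{jk}(y)$.

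**Proposition 2.** *Under* (S), *no configuration has a positive drop. If the $g_{jk}$ with $j<k$ are strictly increasing, every drop is negative.*

*Proof.* **Step 1: two extremal points.** Take a configuration with nonnegative drop, and write $D=D_{jk}$ and $g=g_{jk}$.

If $y$ minimizes $D$ on $[x,e_+]$, let $y^*=y$. Otherwise let $y^*$ be the leftmost minimizer. In both cases $y^*>x$. Put $\bar y=\min(y,y^*)$, so that $D(\bar y)\le D(y)$.

If $x$ maximizes $D$ on $[e_-,\bar y]$, let $x^*=x$. Otherwise let $x^*$ be the rightmost maximizer. In both cases $x^*<\bar y$.

Thus $x^*<y^*$, and $D$ has a local maximum at $x^*$ and a local minimum at $y^*$. If $k$ waits at $x^*$ and $j$ waits at $y^*$, then Lemma 2 yields
$$\lambda D(x)\le\lambda D(x^*)\le g(x^*)\le g(y^*)\le\lambda D(y^*)\le\lambda D(y).\tag{3.3}$$
This is impossible if the drop is positive or if $g$ is strictly increasing. In either case, one of the two regimes does not wait.

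**Step 2: a larger drop.** Suppose that $j$ does not wait at $y^*$. Then $y^*\ne y$, so $D(y^*)<D(y)$. By Lemmas 1 and 4, $y^*\in S_{jl}$ for some $l<k$. Hence $(x,k;y^*,l)$ is a configuration. We have $D_{lk}\ge D-C_{jl}$ everywhere, with equality at $y^*$. So the new drop is at least
$$D(x)-D(y^*)>D(x)-D(y).$$

Suppose instead that $k$ does not wait at $x^*$. Then $D(x^*)>D(x)$, and $x^*\in S_{kl}$ for some $l>j$. Since $x^*<y$, the quadruple $(x^*,l;y,j)$ is a configuration. We have $D_{jl}\le D+C_{kl}$, with equality at $x^*$. So the new drop is at least $D(x^*)-D(y)$, which again exceeds the old one.

**Step 3: termination.** Starting from a drop $\delta>0$, Steps 1 and 2 produce an infinite sequence of configurations with strictly increasing drops. We show that only finitely many points can occur in it.

Each new right point $y$ is, for one of the finitely many functions $D=D_{jk}$, the leftmost minimizer of $D$ on some interval $[x,e_+]$ with $D(x)\ge D(y)+\delta$. Let $y_1<y_2$ be two such points for the same $D$, with associated points $x_1,x_2$. Then $D(y_1)\le D(y_2)$. Since $y_2$ is leftmost, it follows that $x_2>y_1$.

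The associated intervals $[x,y]$ are therefore disjoint, and $D$ oscillates by at least $\delta$ on each. A continuous function on $\bar E$ admits only finitely many such intervals.

The same argument applies to the new left points, because $D(\bar y)\le D(x^*)-\delta$. Hence only finitely many configurations occur, which is a contradiction. This proves the first assertion. In the strictly increasing case, Steps 1 and 2 turn a zero drop into a positive one, which proves the second. □

### 3.4 The Switching Sets

*Proof of Theorem 1, sufficiency.* We begin with (ii). Let $j$ be a target at $y$, and let $x\in S_{jk}$ with $k>j$. Since $j$ waits at $y$, we have $D_{jk}(x)=C_{jk}>D_{jk}(y)$. Proposition 2 then forces $x>y$. Similarly, $x<y$ if $k<j$. By Lemma 1, regime $j$ therefore waits between any two points where it is a target. This proves (ii).

For (i), let $a<b$ be points of $S_{ij}$. By (ii), $j$ waits on $[a,b]$. Suppose that $i\to j$ is not tight on all of $[a,b]$. Then $D_{ji}$ attains its maximum over $[a,b]$ at an interior point $z$, with $D_{ji}(z)>-C_{ij}$.

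If $i$ waits at $z$, Lemma 2 gives $g_{ij}(z)<\lambda C_{ij}$. This contradicts (3.2) at $a$ and $b$, because $g_{ij}$ is monotone.

Otherwise $z\in S_{ik}$ for some $k\ne j$. Then
$$D_{jk}(z)>C_{ik}-C_{ij}\ge\max\{D_{jk}(a),D_{jk}(b)\}.$$
If $k>j$, the configuration $(z,k;b,j)$ has a positive drop. If $k<j$, the configuration $(a,j;z,k)$ has one. Both are impossible, so (i) holds.

For (iii), suppose that $x\in S_{ij}$ and $y\in S_{ik}$ with $j<k$ and $y<x$. Then $D_{jk}(y)\ge C_{ik}-C_{ij}\ge D_{jk}(x)$, contradicting the second part of Proposition 2. □

### 3.5 Necessity of the Stopover Condition

We record two simple devices.

*Forcing a switch.* For every open interval $U$ with compact closure in $E$, there is a constant $A_U>0$, independent of the payoffs, with the following property. If $\psi_b-\psi_a\ge A_U$ on $U$, then $a$ fails to wait at some point of $U$. Otherwise (3.1), at a fixed point of $U$, would give $-\bar C\le-A_U(1-p)/\lambda+\bar C$ with $p<1$. This is false for large $A_U$.

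*Padding.* Suppose that bounded ordered payoffs are given for three regimes. Give every other regime the payoff of the nearest of the three, minus a constant. The resulting family is ordered. The constants can be chosen so that the added regimes pay less than the original three everywhere, by any margin and in any order.

*Proof of Theorem 1, necessity.* Let (1.1) fail with $i\ne j$. Reversing both the order of the regimes and the orientation of $E$ if necessary, we may assume $j<k<l$. Put
$$\theta=C_{ik}-C_{ij},\qquad\beta=C_{jl}-C_{kl},$$
so that $\theta>\beta$. The triangle inequality shows that $i\ne k$.

Choose $z_1<z_2<z_3<z_4$ in $E$. Choose disjoint open intervals $U_1<\dots<U_5$ with compact closures in $(e_-,z_1)$, and let $U_6=(z_2,z_3)$. Put $A=\max_{n\le6}A_{U_n}$.

For $x\in(z_4-\eta,z_4)$ and $y\in[z_4,z_4+\eta]$, let $q=\mathbb E^x[e^{-\lambda\tau};X_\tau=y]$, where $\tau$ is the exit time from $(z_3,y)$. As $\eta\to0$, we have $q\to1$ uniformly in $x$ and $y$. Fix $\eta<z_4-z_3$ so small that $z_4+\eta\in E$ and, for all these $x$ and $y$,
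$$\beta q+(A/\lambda+\bar C)(1-q)<\theta.\tag{3.4}$$
Choose disjoint open intervals $U_7<U_8<U_9$ with closures in $(z_4-\eta,z_4)$, and $U_{10}$ with closure in $(z_4,z_4+\eta)$. Put $B=A+\max_{n\le10}A_{U_n}$.

Take bounded, continuous, nondecreasing functions $g$ and $h$ such that:

- $g=-A$ to the left of $z_1$, and $g=A$ to the right of $z_2$;
- $h\le-B$ on $U_9$, $h(z_4)=0$, and $h\ge B$ on $U_{10}$.

Set $\psi_j=0$, $\psi_k=g$ and $\psi_l=g+h$. Pad so that $\psi_i\le\psi_j-B$ if $i\ne l$, and so that all remaining regimes pay less than $i$.

By (3.2), regime $i$ can switch only to $j$, $k$ or $l$. By the forcing device:

- each of $i$ and $l$ switches somewhere in each of $U_1,\dots,U_9$;
- $k$ switches somewhere in each of $U_1,\dots,U_5$ and in $U_{10}$;
- $j$ switches somewhere in $U_6$.

Assume that all switching sets are intervals, and read $S_{il}$ as empty if $i=l$. Regime $k$ waits on $S_{ik}$, so this set contains neither $U_2$ nor $U_4$. It therefore meets at most one of $U_1,U_3,U_5$. The same is true of $S_{il}$. Hence $S_{ij}$ meets one of these three intervals.

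On $[z_2,z_4]$ no regime pays more than $k$, so $k$ waits there. Let $y$ be the first point to the right of $z_4$ where $k$ does not wait. Then $y<z_4+\eta$. By (3.2) we have $y\in S_{kl}$, and so $D_{jk}(y)\le\beta$.

Now (3.1) on $(z_3,y)$, together with (3.4), gives $D_{jk}<\theta$ on $(z_4-\eta,z_4)$. Tightness of $i\to k$ would imply $D_{jk}\ge\theta$. Thus $S_{ik}$ misses both $U_7$ and $U_9$. The set $S_{il}$ meets at most one of them, so $S_{ij}$ meets the other.

It follows that the interval $S_{ij}$ contains $U_6$. This is impossible, because $j$ does not wait throughout $U_6$. □

## 4 Fixed Maturity and Several Factors

A set $S\subset\mathbb R^d$ is *order-convex* if $x\le z\le y$ and $x,y\in S$ imply $z\in S$, where the order is coordinatewise. Such a set meets each line parallel to a price axis in an interval.

The dynamics are *order-preserving* if $x\le y$ implies $X^x_t\le X^y_t$ for solutions driven by the same noise. This holds for the diffusions of Section 3. It also holds for a two-factor Ornstein–Uhlenbeck (OU) process, meaning two scalar OU processes with possibly correlated Brownian motions.

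**Theorem 2.**

(a) *Suppose that the costs are additive, the dynamics are order-preserving, and the payoffs are ordered and integrable. Then all $S_{ij}(t)$ and all $S_{ij}$ are order-convex.*

(b) *Suppose that the costs are not additive. For every scalar OU process and every $T>0$, there are bounded Lipschitz ordered payoffs and a time $t<T$ for which some $S_{jk}(t)$ is not an interval.*

(c) *Suppose that the costs are not additive. For every two-factor OU process and every $\lambda>0$, there are bounded Lipschitz ordered payoffs for which some $S_{jk}$ is not order-convex.*

Part (b) also covers two factors with a fixed maturity, by using payoffs that depend on only one of them.

*Proof of (a).* Let $x\le y$ and $j<k$. Take a strategy $u$ starting from $(x,k)$ and a strategy $v$ starting from $(y,j)$. Exchange them, including their initial regimes, until the first time $\rho$ at which $u\le v$. Since the payoffs are ordered, the total running payoff does not decrease.

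The total cost can change only at $\rho$. There, the moves $p\to p'$ and $q\to q'$, with $p>q$ and $p'\le q'$, are replaced by $q\to p'$ and $p\to q'$. An additive cost $C_{ab}$ is a nonnegative combination of the indicators $\mathbf 1_{a<n\le b}$ and $\mathbf 1_{b<n\le a}$. Checking each indicator gives
$$C_{qp'}+C_{pq'}\le C_{pp'}+C_{qq'}.$$
Hence $V_j(x)+V_k(y)\ge V_k(x)+V_j(y)$, and likewise for $J$. So all value differences are monotone. Each switching set is then an intersection of upper and lower sets, which is order-convex. □

*Proof of (b) and (c).* Reversing the order of the regimes and the sign of $X$ if necessary, we may take $l<j<k$ with $C_{kl}<C_{kj}+C_{jl}$. Put
$$\beta=C_{jl}-C_{kl},\qquad b_*=-\min(C_{kj},C_{kl}).$$
Then $b_*<\min(0,\beta)$, so we can choose $G>0$ with
$$G+b_*<C_{jk}<G+\min(0,\beta).$$
All other regimes are added by padding.

**Step 1: a deterministic schedule.** Suppose that the payoffs equal constants $\pi_n$ during a period of length $s$, without discounting, and that the values at its end are $W_n$. Then the value at its start in regime $n$ is
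$$\max_{n'}\{W_{n'}+s\pi_{n'}-C_{nn'}\}.\tag{4.1}$$
Indeed, by the triangle inequality one may go directly to the best-paying regime that is visited. Regimes paying less than $n$ can be left out of the maximum.

For the regimes $(l,j,k)$, define
$$\pi^{\rm I}=(-1,0,G),\qquad\pi^{\rm II}=(\epsilon^{-2},0,-\epsilon^{-4}).$$
Use $\pi^{\rm I}$ for a time $1-s$, then $\pi^{\rm II}$ for a time $s$, and then stop. By (4.1), the initial value of $k$ minus that of $j$ is $\min\{C_{jk},\Gamma(s)\}$, where $\Gamma(s)=G(1-s)+b(s)$ and
$$b(s)=\max\{-\epsilon^{-4}s,\,-C_{kj},\,\epsilon^{-2}s-C_{kl}\}-\max\{0,\,\epsilon^{-2}s-C_{jl}\}.$$
Let $s_1=\epsilon^5$, $s_2=\epsilon^3$ and $s_3=\epsilon$. As $\epsilon\to0$, the numbers $b(s_1),b(s_2),b(s_3)$ tend to $0$, $b_*$ and $\beta$ respectively. Fix $\epsilon<1$ so small that
$$\Gamma(s_1)>C_{jk},\qquad\Gamma(s_2)<C_{jk},\qquad\Gamma(s_3)>C_{jk}.\tag{4.2}$$

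**Step 2: time-independent payoffs.** Let $\chi(y)$ equal $0$ for $y\ge0$ and $1$ for $y\le-\eta$, and be linear in between. Consider a price $Y_t=y-t$ and a clock $Z_t=z+t$.

For (b), stop when $Z=1$ and take
$$\psi(y)=\pi^{\rm I}+(\pi^{\rm II}-\pi^{\rm I})\chi(y).$$
For (c), never stop, and take
$$\psi(y,z)=\pi^{\rm I}+(\pi^{\rm II}-\pi^{\rm I})\chi(y)-\pi^{\rm II}\chi(1-z).$$
Both families are ordered. In the second, the three payoffs vanish once $y\le-\eta$ and $z\ge1+\eta$.

Let $\xi_n=(1-s_n,0)$. Starting from $\xi_n$, these payoffs agree with the schedule of Step 1 except during a time $O(\eta)$. Apply (4.1) up to the time at which $Y=0$. Near $\xi_n$, the value of $k$ minus that of $j$ is then the minimum of $C_{jk}$ and a continuous function. The value of this function at $\xi_n$ tends to $\Gamma(s_n)$ as $\eta\to0$.

Let $w\ge0$ denote the slack of the move $j\to k$, that is, $C_{jk}$ minus this value difference. Fix a small $\eta$. By (4.2), $w(\xi_2)>0$, while $w=0$ on closed discs $Q_1,Q_3\subset\{y>0\}$ of some radius $r$ around $\xi_1,\xi_3$. In case (b) we keep only the halves $z\ge0$.

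**Step 3: the OU process.** Let $dX=\kappa(\bar x-X)\,dt+\sigma\,dW$. For $c,L>0$, put
$$Y_t=\frac{X_{ct}-\bar x}{L}-\frac1{c\kappa}.$$
Then, for a Brownian motion $B$,
$$dY=(-1-c\kappa Y)\,dt+\frac{\sigma\sqrt c}{L}\,dB.$$
In the original time units we use the payoffs $\psi/c$.

For (b), we start at time $T-c$, and $Z$ is the rescaled elapsed time. For (c), we rescale the second factor in the same way but with the opposite shift. This gives a process $Z$ with drift $1-c\kappa'Z$, where $\kappa'$ is its mean-reversion rate. The rescaled discount rate $\lambda'$ is $0$ in (b) and $c\lambda$ in (c).

Without noise, the values of $j$ and $k$ converge to those of Step 2 as $c\to0$, uniformly on $Q_1\cup Q_3\cup\{\xi_2\}$. For (c) we use here that the three payoffs vanish after a bounded time.

For fixed $c$, adding the noise changes the expected profit of every strategy by $O(1/L)$, because the payoffs are Lipschitz. So by choosing first $c$ small and then $L$ large, we keep $w(\xi_2)>0$ and make $w$ as small as we like on $Q_1\cup Q_3$.

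**Step 4: exact switching.** The Snell envelope characterization [6, 7] gives (3.1) in these models too, for exit times from regions where the regime waits. As in Lemma 2, a target therefore pays at least as much as the regime that is left. On $Q_1\cup Q_3$, it follows that $k$ waits, and that $j$ waits wherever $w>0$.

Fix $n\in\{1,3\}$ and let $\varphi(\xi)=\gamma|\xi-\xi_n|^2$. Choose $\gamma>0$, independently of $c\le1$ and $L\ge1$, so that $\mathcal L\varphi\le G/2$ on $Q_n$. Here $\mathcal L$ is the generator of $(Y,Z)$. By Step 3 we may assume that $\lambda'C_{jk}\le G/2$ and that $w\le\gamma r^2$ on $Q_n$.

Start from $\xi_n$, and let $\tau$ be the first time that $(Y,Z)$ leaves $Q_n$ or reaches $\{w=0\}$. At that time $w\le\varphi$. By (3.1) and Dynkin's formula,
$$w(\xi_n)\le\mathbb E\Big[e^{-\lambda'\tau}\varphi(Y_\tau,Z_\tau)-\int_0^\tau e^{-\lambda't}(G-\lambda'C_{jk})\,dt\Big]\le\varphi(\xi_n)=0 .$$
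Thus $\xi_1$ and $\xi_3$ lie in the switching set from $j$ to $k$. The point $\xi_2$ lies between them and does not. □

The example has a simple interpretation. At a high price, ramping up is profitable. At a lower price it is not, because it would force an extra downward move before expiry. At a still lower price the plant will go down to regime $l$ in any case, and the cheap direct move $k\to l$ makes ramping up attractive again.

## 5 Generalizations

### 5.1 A Continuum of Output Levels

Let the regimes form a compact set $\mathcal Z\subset\mathbb R$. For $a\ne b$, let
$$C_{ab}=K+P_{ab},\qquad P_{ab}=p^+(b-a)^++p^-(a-b)^+,$$
with $K>0$ and $p^\pm\ge0$. This is also the usual form of lumpy capacity adjustment. Since $K>0$, every tight move leads to a regime that waits.

**Theorem 3.** *Let $X$ and $\lambda$ be as in Assumption 1. Let the payoffs $\psi_a(x)$ be ordered and jointly continuous, with $R\bar\psi<\infty$ for $\bar\psi=\max_a|\psi_a|$. Then part* (ii) *of Theorem 1 holds. Moreover, for each current level $i$, the largest optimal new level is nondecreasing in $x$ on the set where $i$ switches.*

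*Proof.* **Approximation.** Let $\omega_h(x)=\max_{|a-b|\le h}|\psi_a(x)-\psi_b(x)|$ and $\bar p=\max(p^+,p^-)$. By Dini's theorem, $R\omega_h\to0$ locally uniformly as $h\to0$.

For a strategy within $1$ of optimal, the expected discounted number of switches is at most $N=(2R\bar\psi+1)/K$. Rounding its levels to a finite $h$-dense grid loses at most $R\omega_h+2\bar phN$. So the values of the grid problems converge to $V$, locally uniformly in $x$ and uniformly in the level.

Copying a strategy from its first switch onward gives $|V_a-V_b|\le R\omega_{|a-b|}+\bar p|a-b|$. Hence $V$ is jointly continuous.

**No positive drop.** Suppose that a configuration $(x_0,k_0;y_0,j_0)$ in $E$ has drop $2\delta>0$. The triangle inequality for $P$ shows that a target $j$ satisfies $D_{jn}\le P_{jn}$ for all $n$ at that point.

Choose disjoint open intervals $U_-\ni x_0$ and $U_+\ni y_0$, with compact closures on which every $D_{ab}$ oscillates by less than $\min(\delta,K)/2$. Let $\epsilon<\min(\delta,K)/4$. Take a grid containing $j_0$ and $k_0$ whose value differences are within $\epsilon$ of the true ones on these closures. In the grid problem:

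- the drop exceeds $\delta$, and all oscillations on $\overline{U}_\pm$ are less than $\delta$;
- $j_0$ waits on $U_+$, and $k_0$ waits on $U_-$;
- $D_{j_0n}(y_0)\le P_{j_0n}+\epsilon$ and $D_{k_0n}(x_0)\le P_{k_0n}+\epsilon$ for all $n$.

Run the iteration of Proposition 2 in the grid problem, with one change. As long as the right end is still the original $(y_0,j_0)$, set $y^*=y_0$ whenever $D(y_0)$ is within $\epsilon$ of the relevant minimum. Treat the original left end in the same way.

If the modified rule does not select $y_0$, then $D(y^*)<P_{j_0k}$. A tight move $j_0\to l$ with $l\ge k$ would give $D(y^*)\ge P_{j_0k}$. So the conclusion of Lemma 4 remains valid, and symmetrically on the left. Steps 2 and 3 are therefore unchanged.

It remains to replace (3.3). Suppose that the modified rule selects $y_0$. Since the drop exceeds $\delta$, both $x$ and $x^*$ lie to the left of $U_+$. Thus $D\ge D(y_0)-\epsilon$ on $\overline{U}_+$, and (3.1) gives
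$$\lambda D(y_0)\ge g(\inf U_+)-c_0\epsilon .$$
Similarly, if the modified rule selects $x_0$, then $\bar y$ lies to the right of $U_-$, and
$$\lambda D(x_0)\le g(\sup U_-)+c_0\epsilon .$$
Here $c_0$ does not depend on the grid or on $\epsilon$.

In every case the two points at which $g$ is evaluated are in increasing order. So (3.3) becomes $\lambda\delta\le2c_0\epsilon$, which is false for small $\epsilon$. The iteration then never stops, contradicting Step 3.

**Conclusion.** Part (ii) of Theorem 1 now follows exactly as before. Finally, let $x<y$, and suppose that $i\to k$ is tight at $x$ and $i\to j$ is tight at $y$, with $j<k$. Then
$$C_{ik}-C_{ij}\le D_{jk}(x)\le D_{jk}(y)\le C_{ik}-C_{ij}.$$
Hence $i\to k$ is tight at $y$ as well, so the largest optimal new level cannot decrease. □

### 5.2 Conclusion and Future Research

With one factor and an exponential maturity, connected switching sets for all ordered payoffs are equivalent to finitely many linear inequalities on the costs. These allow a common fixed charge. With a fixed maturity, no condition on the costs alone improves on additivity.

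Two questions remain open. Our counterexamples use nonlinear payoffs, and we have not classified the costs that suffice when the payoffs are affine. Also, Lemma 2 relies on continuous paths, so the case of price spikes needs a separate argument.
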